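\documentclass{llncs}
\usepackage{amsmath}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{A tight memory-passes trade-off for deterministic compression with read/write streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

A file too large for memory is usually compressed in one of two ways. We can look at it a piece at a time and overlook whatever repeats at long range, or we can sort something on disk and pay with a logarithmic number of passes. It is natural to hope for something in between, since an encoder is free to choose its format and need not compute any particular function. In this note we show that deterministic encoders, in the worst case, have no such option. Suppose an encoder has a constant number of read/write streams and $n^c$ bits of memory, for a constant $c < 1$. If it makes fewer than a certain constant times $\log n$ passes, then it fails to save even two bits on some string of length $n$ that sorting would let us store in $n^{1 - \Omega (1)}$ bits.

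Throughout, $s$ is a string of length $n$ over an alphabet of constant size $\sigma \geq 2$, and $\log$ means $\log_2$. The $k$th-order empirical entropy $H_k (s)$ is the least number of bits of self-information per character that a Markov source of order $k$ can assign to $s$ (see~\cite{Man01}). Our benchmark is Gupta, Grossi and Vitter's bound~\cite{GGV08} for compression with the Burrows-Wheeler Transform (BWT):
\begin{theorem} \label{thm:GGV}
In the RAM model, $O (n)$ time suffices to store $s$ in $n H_k (s) + O (\sigma^k \log n)$ bits, for every $k \geq 0$ at once.
\end{theorem}
Gagie~\cite{Gag07a} used repeated de Bruijn sequences to show that nothing close to this is possible in one pass:
\begin{theorem} \label{thm:one-pass}
Fix $c \geq 0$ and $\delta > 0$ with $c + \delta < 1$. No deterministic one-pass encoder with $O (n^c)$ bits of memory stores every $s$ in $O (n H_k (s) + \sigma^k n^{1 - c - \delta})$ bits for every $k$.
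\end{theorem}
He later extended this to polylogarithmically many passes over one stream~\cite{Gag07b}. With several streams the picture changes, because an encoder can then sort. He showed~\cite{Gag12} that $O (\log n)$ passes over $O (1)$ streams suffice to compute the BWT, and so to achieve what are called entropy-only bounds, and that computing the BWT takes $\Omega (\log n)$ passes. He left open whether the compression itself takes that many.

The known lower bounds for several streams concern specific functions: Grohe and Schweikardt~\cite{GS05} treated sorting; Grohe, Hernich and Schweikardt~\cite{GHS06}, set equality; Beame, Jayram and Rudra~\cite{BJR07}, set disjointness; and Beame and Huynh~\cite{BH08}, frequency moments. Their arguments exploit a few parts of the input that the algorithm never compares. To turn a random string into a highly compressible one, however, we must change nearly all of it, including parts that are compared. For one read-only stream that complication does not arise, and Chakrabarti and Kale~\cite{CK16} proved strong lower bounds there for deterministically estimating statistics such as the number of distinct elements.

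We work in the following model. An algorithm has $t$ streams, each a row of cells with one head. Initially the first stream holds $s$, with its head just to the left, and all other cells are blank. A \emph{configuration} consists of the contents of the memory, the positions of the heads and the symbols under them; using $m$ bits of memory means that every configuration fits in $m$ bits. (The positions take $O (t \log n)$ bits when the streams have polynomial length.) In each step the algorithm, acting on its configuration, picks a head, overwrites the cell under it, moves it to an adjacent cell, reads that cell and updates the memory. A \emph{pass} is a stretch of steps in which no head moves in both directions. The encoding is the binary string left between the initial and final positions of the last head, so the final configuration determines its length. An encoder is \emph{lossless} if distinct strings of length $n$ have distinct encodings. We assume nothing about the running time, the format or the decoder.

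Our result determines, to within a constant factor, how many passes we need to match Theorem~\ref{thm:GGV}, and shows that with fewer the failure can be complete:
\begin{theorem} \label{thm:main}
Let $\gamma = 1 / 1440$, $t \geq 3$ and $(t + \log n) \log n \leq m \leq n / \log^{1 / \gamma} n$. With $t$ streams, $O (m)$ bits of memory and $O (1 + \log_t (n / m))$ passes, a deterministic encoder can store $s$ in $n H_k (s) + O (\sigma^k \log n)$ bits for every $k \geq 0$ at once. Conversely, suppose $n$ is sufficiently large and a deterministic lossless encoder uses at most $t$ streams, $m$ bits of memory and $\gamma \log_t (n / m)$ passes. Then there are $s$ and $k$ with
\[ n H_k (s) + \sigma^k \log n \leq n\,(m / n)^\gamma \]
such that the encoding of $s$ has more than $n \log \sigma - 2$ bits. Moreover, $s$ is the only string generated by some context-free grammar of size at most $n\,(m / n)^\gamma$.
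\end{theorem}
The upper bound is a routine use of sorting, and the lower bound is our contribution. We have not tried to optimize $\gamma$. The proof rests on two lemmas. The first is a version of the skeletons of Grohe, Hernich and Schweikardt~\cite{GS05,GHS06}, which we prove in the form we need. The \emph{density} of a set of strings of a given length is the fraction of all such strings that it contains, and whether an algorithm accepts is determined by its final configuration.

\begin{lemma} \label{lem:local}
Suppose a deterministic algorithm with $t$ streams, $m$ bits of memory and $p \geq 1$ passes accepts at least half the strings of length $n$. Divide the $n$ positions into $N > t$ consecutive blocks and let $\Delta = (3 t)^{3 p}$. Then there are a set $F$ of accepted strings, of density at least $e^{- \Delta N m}$, and a graph on the blocks, of average degree at most $\Delta$, such that $F$ is defined by a conjunction of conditions that each involve only the contents of the blocks in one clique.
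\end{lemma}

\begin{proof}
We cut each run into segments, one pass at a time. At any moment, the \emph{source} of a cell is the segment that last wrote it; if there is none, it is the input block containing the cell, or ``blank''. After $j$ passes, the streams consist of some number $I_j$ of maximal intervals of cells with a common source, and $I_0 \leq N + t + 1 \leq 2 N$. In pass $j + 1$ we begin a segment with the first step and with every step that takes a head from one of these intervals into another. No head turns back, so this pass has at most $I_j$ segments. Each writes at most one interval on each stream, so $I_{j + 1} \leq (2 t + 1) I_j$. Hence the run has at most $N (3 t)^p$ segments.

Within a pass no cell is read after it is written. Therefore, all the cells a segment reads from one stream have the same source, and that source is blank, a block or a segment of an earlier pass. Following sources back from a segment, we reach at most $t^p$ blocks, which we say it \emph{depends on}.

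The \emph{record} of a run is the list of the configurations that end its segments. There are at most $2^{m N (3 t)^p + 1}$ records, so some accepting record $z$ is shared by a set of inputs of density at least $e^{- \Delta N m}$. Since $z$ contains the positions of the heads, it determines each segment's number of steps, the cells the segment reads and writes, and the sources of the cells it reads. Join two blocks when some segment of $z$ depends on both. The degrees sum to at most $N (3 t)^p t^{2 p} \leq \Delta N$.

For any string $s'$ of length $n$, we can \emph{replay} a segment of $z$ by starting in the configuration that precedes it and taking its number of steps. Each symbol read is supplied by its source: it is blank, or taken from $s'$, or taken from the replay of an earlier segment. The replay succeeds if those of its sources succeed, each step moves a head closer to its recorded final position, and it ends in the recorded configuration. Whether it succeeds is determined by the blocks of $s'$ on which the segment depends.

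Let $F$ be the set of strings for which every replay succeeds. It contains all the inputs with record $z$. A successful replay writes the same cells as the recorded segment so, by induction on the segments, the actual run on any $s' \in F$ is the concatenation of the replays. It therefore accepts. \qed
\end{proof}

We will find a compressible string in $F$ by colouring the graph and fixing the contents of one colour class at a time, in the spirit of Ajtai and Wigderson's iterated restrictions~\cite{AW85}. Given the contents of all the other blocks, the permitted contents of a class form a product set. The difficulty is that we must fix the class before the other blocks, while leaving them almost as much freedom as they had. If each class doubled the logarithm of the reciprocal of the density, for example, then we could afford only $O (\log n)$ colours and $O (\log \log n)$ passes. The second lemma says that a small sample of the factors of a product set tells us enough to hit it with a compressible string nearly as often as we would with a random one.

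Let $L$ be a sufficiently large integer and let
\[ \ell = L^2\,, \quad K = L^4\,, \quad a = L^{-13}\,, \quad \epsilon = L^{-30}\,, \quad T = L^{100}\,. \]
A \emph{word} is a string of $\ell$ characters. Consider $r$ blocks of $b$ \emph{slots} each, $S = r b$ slots in all; a \emph{filling} puts a word in every slot. A \emph{table} is a partial function from $k$-tuples to characters. It \emph{predicts} a character if the $k$ preceding characters lie in the same word and it maps them to that character. Given a set $U$ of $k$-tuples, we call a filling \emph{good} if it contains at most $15 S / L$ distinct words and some table with at most $8 S \ell / L^3$ entries, none for a tuple in $U$, predicts all but at most $87 S \ell / L$ of its characters. Finally, a \emph{sample} is a list of $T$ pairs $(j, B)$, where $j$ is a block and $B$ is a set of possible contents for it. It is a sample \emph{from} the product $A = A_1 \times \cdots \times A_r$ if $B = A_j$ in each pair.

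\begin{lemma} \label{lem:product}
Suppose $r \geq L^{138}$, $k \leq L$ and $|U| + 8 S \ell / L^3 \leq 8 \sigma^k / L^2$. We can associate with each sample $W$ a distribution $P_W$ on fillings so that the following holds. For every product $A$ of density $\mu \geq e^{- \epsilon S / 4}$, there is a sample $W$ from $A$ such that $P_W$ gives the good fillings in $A$ probability at least $\mu\,e^{- 29 \epsilon S / L^4}$.
\end{lemma}

\begin{proof}
A \emph{rule} is a function $y (\rho, w) \in [0, 1]$ of a partial filling $\rho$ and a word $w$. Given a rule, we set
\[ \psi (\rho, w) = \frac{a / L^2 + y (\rho, w)}{a + y (\rho, w)} \]
and fill the slots by the following process. We draw $J = 4 L S$ \emph{candidate} words, independently and uniformly. Starting with all slots empty, we then play $J$ rounds, in each of which we toss a coin that shows heads with probability $1 / (K + 1)$. Let $\rho$ be the current partial filling.
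\begin{itemize}
\item On heads, let $w$ be the next unused candidate. With probability $1 - \psi (\rho, w)$, we choose $K$ slots independently and uniformly and write $w$ in those that are empty.
\item On tails, let $w$ be a new uniformly random word. With probability $\psi (\rho, w)$, we choose one slot uniformly and write $w$ in it if it is empty.
\end{itemize}
Afterwards we put independent uniformly random words in the slots still empty. A \emph{history} lists the outcomes of all these choices.

We first analyse a rule that depends on all of $A$. Let $d (\rho)$ be the fraction of the completions of $\rho$ that lie in $A$. If $d (\rho) = 0$, we set $y = 0$. Otherwise, let $f_i (w)$ be the factor by which $d$ changes when we write $w$ in slot $i$, with $f_i = 1$ if that slot is full. Then $\E f_i = 1$, where $\E$ averages over a uniformly random $w$. Let
\[ g_i = \min (f_i, 1 + 1 / K)\,, \qquad h_i = f_i - g_i\,, \]
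and let $f$, $g$ and $h$ be the averages of $f_i$, $g_i$ and $h_i$ over all $S$ slots. The \emph{exact rule} is $y = \max (0, 1 - g)$. Thus, a word that the slots resist tends to be written only once.

Consider one round under the exact rule, starting from a $\rho$ with $d (\rho) \geq e^{- \epsilon S}$. Subadditivity of Shannon entropy, applied to a uniformly random completion of $\rho$ in $A$, gives $\sum_i \E [f_i \ln f_i] \leq \ln (1 / d (\rho)) \leq \epsilon S$. Hence, with $\phi (x) = x \ln x - x + 1 \geq 0$, the average of $\E\,\phi (f_i)$ over the slots is at most $\epsilon$. Since $\phi' \geq 1 / (2 K)$ on $[1 + 1 / K, \infty)$, we have $h_i \leq 2 K \phi (f_i)$. Since $\phi'' \geq 1$ on $(0, 1]$, we have $\max (0, 1 - f_i)^2 \leq 2 \phi (f_i)$. Also, $y$ is at most the average of $\max (0, 1 - f_i)$. It follows that
\begin{equation} \label{eq:small}
\E h \leq 2 K \epsilon\,, \qquad \E y \leq \sqrt{2 \epsilon}\,, \qquad \E \psi \leq 1 / L^2 + \E y / a \leq 3 / L^2\,.
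\end{equation}

Let $R (w)$ be the expected factor by which $d$ changes when we write $w$ in $K$ random slots $i_1, \ldots, i_K$. If these lie in distinct blocks then, because $A$ is a product, the factor is $\prod_u f_{i_u}$, which is at least
\[ \Lambda = \prod_u g_{i_u} + \sum_u h_{i_u} \prod_{v \neq u} g_{i_v}\,. \]
Otherwise, which happens with probability at most $K^2 / (2 r)$, the factor is still nonnegative. For any choice of slots $\E \Lambda \leq e (K + 1)$, since $g_i \leq 1 + 1 / K$ and $\E h_i \leq 1$. The average of $\Lambda$ over all choices of slots is $g^K + K h g^{K - 1}$, so
\[ R \geq g^K + K h g^{K - 1} - \beta \]
for a function $\beta (w) \geq 0$ with $\E \beta \leq 2 (K + 1) K^2 / r$. By Bernoulli's inequality, $g^K \geq 1 + K (g - 1)$ and $g^{K - 1} \geq 1 - K y$. Therefore
\[ R - 1 \geq K (f - 1) - K^2 y h - \beta\,. \]
The coin's bias is chosen so that heads and tails together give $f - 1$ a weight that does not depend on $w$. Indeed, the expected relative change in $d$ during the round is
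\begin{align*}
\frac{\E \left[ (1 - \psi) (R - 1) + K \psi\,(f - 1) \right]}{K + 1}
& \geq \frac{\E \left[ K (f - 1) - K^2 (1 - \psi)\,y h - \beta \right]}{K + 1} \\
& \geq - 2 K^2 a \epsilon - 2 K^2 / r \\
& \geq - 3 \epsilon / L^5\,,
\end{align*}
where we have used $\E f = 1$, $(1 - \psi)\,y \leq a$ and~(\ref{eq:small}).

Call a history \emph{healthy} if $d \geq e^{- \epsilon S}$ at the start of every round. Let $z_j$ be the expected value of $d$ after $j$ rounds, counting it as 0 if it was below $e^{- \epsilon S}$ at the start of any of them. Then $z_0 = \mu$ and $z_{j + 1} \geq (1 - 3 \epsilon / L^5) (z_j - e^{- \epsilon S})$. The probability that the history is healthy and produces a filling in $A$ is exactly $z_J$, and
\begin{equation} \label{eq:healthy}
z_J \geq \mu\,e^{- 24 \epsilon S / L^4} - J e^{- \epsilon S}\,.
\end{equation}

We next show that each of the following four events has probability at most $e^{- \Omega (S / L^9)} \leq e^{- \epsilon S}$. We use the Azuma-Hoeffding inequality for the first three and the bounded-differences inequality for the last (see~\cite{McD89}). Let $M = \lfloor 8 S / L^3 \rfloor$.
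\begin{enumerate}
\item \emph{The history is healthy and more than $13 S / L$ slots are filled on tails.} By~(\ref{eq:small}), in each round the conditional probability that it starts with $d \geq e^{- \epsilon S}$ and fills a slot on tails is at most $3 / L^2$. These probabilities sum to at most $12 S / L$.
\item \emph{There are more than $M$ heads.} The expected number is less than $4 S / L^3$.
\item \emph{More than $S / L$ slots are empty after the last round.} Let $\xi_j$ be the number of slots filled in round $j$ if it starts with more than $S / L$ empty, and 1 otherwise. Then $0 \leq \xi_j \leq K$ and, whatever $\psi$ is, the conditional mean of $\xi_j$ is at least $\frac{1}{L} \cdot \frac{K}{K + 1} (1 - K / S) \geq \frac{1}{2 L}$. These means sum to at least $2 S$, whereas the event implies $\sum_j \xi_j \leq S$.
\item \emph{More than $9 M \ell / L^2$ positions in the first $M$ candidates are stale.} Here we consider only positions preceded by $k$ characters in the same word, which form their context, and we call one \emph{stale} if its context is in $U$ or is that of an earlier position. Two positions have the same context with probability $\sigma^{-k}$, even if the contexts overlap. Each is therefore stale with probability at most $(|U| + M \ell) / \sigma^k \leq 8 / L^2$. The number that are not stale is the number of distinct contexts outside $U$, which changes by at most $\ell$ when we change one candidate.
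\end{enumerate}

A healthy history in which none of these events occurs produces a good filling. To see why, notice that all but $14 S / L$ slots are filled from the first $M$ candidates, so there are at most $15 S / L$ distinct words. Let the table map the context of each position that is not stale to the character in that position. It has at most $M \ell$ entries and avoids $U$. Each candidate fills at most $K$ slots, so the number of characters not predicted is at most
\[ 14 S \ell / L + S k + 9 K M \ell / L^2 \leq 87 S \ell / L\,. \]
Let $\mathcal{G}$ be the set of histories that produce good fillings in $A$, and let $P$ be the distribution on histories under the exact rule. By~(\ref{eq:healthy}),
\[ P (\mathcal{G}) \geq \mu\,e^{- 24 \epsilon S / L^4} - (J + 4)\,e^{- \epsilon S} \geq \tfrac{1}{2}\,\mu\,e^{- 24 \epsilon S / L^4}\,; \]
the second inequality holds because $\mu\,e^{- 24 \epsilon S / L^4} \geq e^{- \epsilon S / 2}$, $\epsilon S \geq \sqrt{S}$ and $J + 4 \leq S^2$.

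It remains to replace the exact rule by one that uses only a sample. When $d (\rho) > 0$, the functions $g_i$ for the slots of block $j$ can be computed from $\rho$ and $A_j$ alone. Given any sample $W$, we compute them in this way for each of its pairs $(j, B)$, using $B$ for $A_j$, and let $g_W$ be the average of these $T b$ functions. The rule for $W$ is $y_W = \max (0, 1 - g_W)$, or 0 if $\rho$ is inconsistent with one of the sets $B$. Let $P_W$ be the resulting distribution on histories, and so on fillings. It depends on nothing but $W$ and the parameters.

Now let $W$ be a sample from $A$ whose $T$ blocks are chosen independently and uniformly, and fix a history $\omega \in \mathcal{G}$. Throughout $\omega$ we have $d > 0$. At the pair $(\rho, w)$ of any round of $\omega$, the value $g_W$ is an average of $T$ independent variables in $[0, 2]$ with mean $g$. The mean of $|y_W - y|$ over $W$ is thus at most $1 / \sqrt{T}$. As functions of $y$, both $\ln \psi$ and $\ln (1 - \psi)$ have derivatives of absolute value at most $L^2 / a$. The probabilities $P (\omega)$ and $P_W (\omega)$ differ only in one factor $\psi$ or $1 - \psi$ per round, so the mean of $\ln (P (\omega) / P_W (\omega))$ is at most
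\[ \frac{J L^2}{a \sqrt{T}} = 4 \epsilon S / L^4\,. \]
By Jensen's inequality, the mean of $P_W (\omega)$ is at least $P (\omega)\,e^{- 4 \epsilon S / L^4}$. Summing over $\mathcal{G}$, we find that some $W$ has $P_W (\mathcal{G}) \geq \frac{1}{2}\,\mu\,e^{- 28 \epsilon S / L^4} \geq \mu\,e^{- 29 \epsilon S / L^4}$. \qed
\end{proof}

We can now prove the trade-off.

\begin{proof}[of Theorem~\ref{thm:main}]
For the upper bound we use Schindler's transform~\cite{Sch97}, as Gagie~\cite{Gag07b} did. Imagine $s$ preceded by copies of a fixed character, so that every position has contexts of all lengths; this adds $O (k \log n)$ to $n H_k (s)$. Only $k \leq \lceil \log_\sigma n \rceil$ matters, since for larger $k$ the claimed bound exceeds the one for $k = 0$. In one pass we write an $O (\log n)$-bit item for each position, holding its reversed context of length $\lceil \log_\sigma n \rceil$, the position and its character. We sort the items by forming runs of $\Theta (m / \log n)$ of them in memory and merging $t - 1$ runs at a time. Since $n / m \geq \log n$, this takes $O (1 + \log_t (n / m))$ passes.

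For every $k$, the items that share a context of length $k$ are now consecutive. In one pass, with $O (\log n)$ bits for each $k$, we find a $k$ that minimizes $n H_k (s) + \sigma^k \log n$ to within $O (1)$ for the padded string. We sort again, by context of length $k$ and then by position. We output $n$, $k$ and the frequency of each context, followed by each context's sequence of successors under adaptive arithmetic coding. That exceeds the sequence's length times its 0th-order entropy by $O (\log n)$ bits, and the decoder can rebuild $s$ from left to right. If in choosing $k$ we weight $\sigma^k \log n$ by the constant hidden in this overhead, the bound holds for every $k$ at once.

For the lower bound, let $x = (n / m)^\gamma \geq \log n$ and
\[ L = \lfloor x^8 \rfloor = \lfloor (n / m)^{1 / 180} \rfloor\,, \qquad b = m L^{37}\,, \qquad k = \lceil \log_\sigma (n / L) \rceil \leq L\,. \]
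Divide the positions into $N = \lceil n / (b \ell) \rceil \geq L^{141}$ blocks of $b$ slots each, the last perhaps shorter. Say the encoder accepts if its output has at least $\lfloor n \log \sigma \rfloor - 1$ bits. There are fewer than $\sigma^n / 2$ shorter encodings, so it accepts at least half the strings. If it makes $p$ passes, then $(3 t)^{3 p} \leq t^{6 p} \leq x^6 \leq L$. Lemma~\ref{lem:local} therefore gives a set $F$ of accepted strings, of density at least $e^{- L N m} = e^{- \epsilon N b / L^6}$, and a graph of average degree at most $L$.

Set aside the last block and the blocks of degree at least $L^2$, of which there are at most $N / L$. Colour the rest greedily with $L^2$ colours. Set aside also the colour classes with fewer than $N / L^3$ blocks, which contain at most $N / L$ blocks in all. The blocks set aside hold $O (n / L)$ characters, and we leave them unfixed until the end.

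We fix the contents of the remaining classes one after another, building a table as we go. When the classes fixed so far have $S'$ slots in all, the table will have at most $8 S' \ell / L^3$ entries. Moreover, the fraction $\nu$ of the assignments to the unfixed blocks that give strings in $F$ will satisfy
\begin{equation} \label{eq:invariant}
\nu \geq \exp \left( - \epsilon N b / L^6 - C \epsilon S' / L^4 \right)\,,
\end{equation}
where $C$ depends only on $\sigma$. Both claims hold initially.

Suppose the next class has $r$ blocks and $S = r b$ slots, and let $U$ be the domain of the current table. Then $r \geq N / L^3 \geq L^{138}$ and $|U| + 8 S \ell / L^3 \leq 8 n / L^3 \leq 8 \sigma^k / L^2$, so Lemma~\ref{lem:product} applies. Since $S' \leq N b \leq L^3 S$, we also have $\nu \geq e^{- (C + 1) \epsilon S / L} \geq 2 e^{- \epsilon S / 4}$.

For an assignment $Y$ to the unfixed blocks outside the class, let $A (Y)$ be the set of fillings of the class that complete a string in $F$, and let $\mu (Y)$ be its density. The mean of $\mu (Y)$ is $\nu$, and the assignments with $\mu (Y) \geq \nu / 2$ contribute at least $\nu / 2$ to it. Each condition defining $F$ involves at most one block of the class. Hence $A (Y)$, when not empty, is a product whose $j$th factor consists of the contents of block $j$ that satisfy the conditions involving it. That factor is determined by the contents of the block's neighbours, of which there are fewer than $L^2$. The set $\mathcal{W}$ of all samples from all these products therefore has
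\[ \ln |\mathcal{W}| \leq T \left( \ln r + L^2 b \ell \ln \sigma \right) = O (\epsilon S / L^4)\,, \]
because $T L^2 b \ell = L^{104} b \leq \epsilon S / L^4$ and $T \ln r \leq r \leq \epsilon S / L^4$.

Applying Lemma~\ref{lem:product} to each $Y$ with $\mu (Y) \geq \nu / 2$ and averaging over a uniformly random $Y$, we obtain
\[ \sum_{W \in \mathcal{W}}\ \sum_{\text{good } V} P_W (V)\,\Pr_Y [V \in A (Y)] \geq \frac{\nu}{2}\,e^{- 29 \epsilon S / L^4}\,. \]
So some good filling $V$ has
\[ \Pr_Y [V \in A (Y)] \geq \frac{\nu\,e^{- 29 \epsilon S / L^4}}{2 |\mathcal{W}|} \geq \nu\,e^{- C \epsilon S / L^4} \]
for a suitable $C$. We fix the class to $V$, which preserves~(\ref{eq:invariant}), and add the entries of its table to ours. They cause no conflict, since they avoid $U$.

After the last class $\nu$ is still positive, so we can fill the blocks set aside to obtain a string $s \in F$. The encoder accepts $s$, so its encoding has more than $n \log \sigma - 2$ bits.

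The final table predicts all but $O (n / L)$ characters of $s$. Extend it arbitrarily to all $k$-tuples, and consider the Markov source that follows it with probability $1 - 1 / L$ and otherwise emits a uniformly random character. This source shows that $n H_k (s) = O (n \log L / L)$. Since $\sigma^k < \sigma n / L$,
\[ n H_k (s) + \sigma^k \log n = O (n \log n / L) = O (n / x^7)\,, \]
which is at most $n / x$ for large $n$. Finally, consider the grammar with one rule for each distinct word in the fixed classes, and a start rule listing their slots and the characters set aside. Its size is $O (n / L)$, which is also at most $n / x$. \qed
\end{proof}

An entropy-only bound~\cite{Man01} has the form $O (n H_k^* (s)) + g_k$, where $g_k$ depends only on $\sigma$ and $k$, and the modified empirical entropy $H_k^*$ satisfies $n H_k^* (s) \leq n H_k (s) + O (\sigma^k \log n)$. When $m = O (n^c)$ with $c < 1$, the quantities bounded in Theorem~\ref{thm:main} are all $n^{1 - \Omega (1)}$. This answers Gagie's question for deterministic encoders, provided $g_k$ is not much larger than the number of contexts:
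\begin{corollary}
Fix $c < 1$ and $\delta > 0$. A deterministic lossless encoder with $O (1)$ streams and $O (n^c)$ bits of memory needs $\Omega (\log n)$ passes to achieve an entropy-only bound with $g_k \leq \sigma^k k^{O (1)}$, or to store every string in a number of bits at most $n^{o (1)}$ times the size of its smallest grammar. This remains true if it is allowed $(1 - \delta)\,n \log \sigma$ extra bits.
\end{corollary}

Our hard strings need long contexts, with $\sigma^k$ about $n\,(m / n)^{1 / 180}$, whereas those behind Theorem~\ref{thm:one-pass} need $\sigma^k$ only a little larger than the memory. We do not know whether compression can be made to fail completely for every $k$ with $\sigma^k$ well above $m\,t^{\Theta (p)}$. Nor does our proof cover randomized encoders, even those that never err.

\end{document}
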